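# BARC: A General Quantization Scheme for Contractions in Any Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed algorithms iterate a map that shrinks the distance to the solution by a factor $1-1/K$ in some norm. Quantizing such an iteration, as in the DEED scheme of Ye, Xiao and Sun, costs about $dK\log(1/\epsilon)$ bits per link in dimension $d$. We propose a scheme, Balance, Refine and Cut (BARC), whose cost depends only logarithmically on $K$. It uses $\tilde O(dH)$ bits per link, where $H$ is the description length of the solution and the norm.

In an arbitrary known norm this gives $\tilde O(d^2\log(K/\epsilon))$ bits. For strongly convex optimization with an $s$-sparse minimizer it gives $\tilde O(ds\log(\kappa/\epsilon))$ bits. For weighted norms with unknown weights the cost remains nearly quadratic in $d$.

We also prove that in some norm every method needs $\tilde\Omega(\min\{K,d^2\}\log(1/\epsilon))$ iterations, even with infinite bandwidth. So for $K\ge d^2$ and high accuracy, the number of bits that BARC sends nearly matches the number of iterations that an unquantized method needs.

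## 1 Introduction

The usual way to save communication is to start from a convergent iteration and compress its messages. Ye, Xiao and Sun [1] gave a general framework for this. It assumes only that the update maps $F_t$ are contractions with a common fixed point. Their scheme DEED sends differences with diminishing absolute error and preserves the linear rate. Magnússon, Shokri-Ghadikolaei and Li [2] obtained a related result in arbitrary norms.

The resulting cost is linear in $K$, and $K$ can be very large. It is the condition number for gradient descent and the effective horizon for dynamic programming. This leaves two questions. How many bits does the contraction assumption itself require? And, following the criterion proposed in [1], how far is the best quantized method from the best method with infinite bandwidth?

We answer both, up to logarithmic factors, for ill-conditioned problems in general norms.

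- **General bit bound.** The communication needed is $d$ times the description length of the answer, up to logarithmic factors. This holds for every norm and contraction factor.
- **General quantization scheme.** BARC chooses its query so that a less informative response is proportionally cheaper to encode. It stops encoding once the progress made pays for the bits sent.
- **Matching lower bound.** Over all norms, the iteration complexity of the framework at high accuracy is $\min\{K,d^2\}\log(1/\epsilon)$, up to one logarithmic factor. In the worst norm, plain iteration cannot be substantially accelerated until $K$ exceeds $d^2$.

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$, $\log d$ and $\log\log(K/\epsilon)$, where $N$ is the number of nodes. Related work is discussed in Appendix A. We apply the scheme in three settings.

**Arbitrary norm.** BARC uses $\tilde O(d^2\log(K/\epsilon))$ bits per link. For general $\ell_p$ norms this saves a factor of about $d\log(K/\epsilon)$ over the best earlier bound that we know with polylogarithmic dependence on $K$. See Table 1.

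**Structured solution.** If the minimizer of a strongly convex sum is sparse or has low rank, the cost falls below $d^2$ and stays logarithmic in the condition number.

**Unknown norm.** The nodes need only know a family that contains the contraction norm.

| Method | Norm | Iterations | Total bits per link |
|---|---|---|---|
| Quantized iteration [1, 2] | any | $K\log\frac1\epsilon$ | $dK\log K\log\frac1\epsilon$ |
| Inscribed ellipsoids [3] | $\ell_2$ | $d\mathcal L$ | $d^2\mathcal L^2$ |
| Chen, Li, Yannakakis [4] | $\ell_\infty$ | $d\mathcal L$ | $d^2\mathcal L^2$ |
| Haslebacher et al. [5] | $\ell_p$ | $d^2\mathcal L$ | $d^3\mathcal L^2$ |
| **BARC** | any | $d^2\mathcal L$ | $d^2\mathcal L$ |
| **Lower bound**, $K\ge d^2$ | worst | $d^2\log\frac1\epsilon$ | $d^2\log\frac1\epsilon$ |

*Table 1. Here $\mathcal L=\log(K/\epsilon)$, and factors hidden by $\tilde O$ are omitted. The papers [3, 4, 5] count evaluations. Their bit entries are the cost of sending each evaluation at working precision. The last row charges one bit per iteration.*

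## 2 General Analysis Framework

### 2.1 Motivation

Keep a probability distribution over candidate solutions. After a query $x$, a candidate is refuted if it is closer to $x$ than to $F_t(x)$. A well-chosen query always refutes an $\Omega(1/d)$ fraction of the mass, as shown for $\ell_p$ norms in [5]. There are about $\epsilon^{-d}$ candidates, so this takes about $d^2$ iterations and $d^3$ transmitted numbers.

Section 4 shows that the number of iterations cannot be substantially reduced in general. The saving must come from shorter messages.

We choose the query and the coordinates so that the candidates' normal vectors are bounded, centered and isotropic. Their inner products with the residual $x-F_t(x)$ then have mean zero. If few of them are negative, some must be very negative, and a coarse encoding will find those. We show that removing a fraction $q$ of the mass costs only $\tilde O(dq)$ bits.

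### 2.2 Content of the Framework

There are $N$ computing nodes, each linked to a center, and all share a random string. In iteration $t$ they hold a common query $x_t\in\mathbb R^d$, and node $i$ computes $F_t^i(x_t)$. They then exchange messages, possibly several times, and choose the next query. We count the bits on one link in both directions.

Write $F_t=\frac1N\sum_iF^i_t$, and let $|\cdot|$ be the Euclidean norm.

**Assumption 2.1.** There are a norm $\|\cdot\|$, a point $w^*$ and a number $K\ge1$ such that
$$\|F_t(x)-w^*\|\le(1-1/K)\,\|x-w^*\|\qquad\text{for all }t,x.$$

This holds when the $F_t$ are $(1-1/K)$-Lipschitz with a common fixed point. Nothing is assumed about the individual maps $F_t^i$. They may depend on earlier iterations, but not on unused random bits.

The nodes know $K$ and a subset $W$ of the Euclidean unit ball that contains $w^*$. They also know a finite set $\mathcal N$ of norms that contains the contraction norm. Every norm in $\mathcal N$ satisfies $|x|/D\le\|x\|\le|x|$.

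Given $\epsilon\in(0,1/2)$, put
$$\delta=\frac{\epsilon}{(7DKd)^3},\qquad \sigma=\frac1{4DK\sqrt d}.$$
Let $P\subseteq W$ be a smallest Euclidean $\delta$-net of $W$. The set of *candidates* is $Z=\mathcal N\times P$, and the *description length* is $H=1+\log|Z|$.

All messages use the following encoding.

**Lemma 2.2.** Let the nodes hold reals with average $y$, and let $0<\alpha<Q/4$. With $O(\log(NQ/\alpha))$ bits per link, all nodes can learn $y$ modulo $Q$ with error at most $\alpha$. If $|y|\le Q/4$, they learn $y$ with error at most $\alpha$.

For a candidate $z=(\|\cdot\|,p)$, let $\phi_z$ be the gradient of the Moreau envelope
$$V_z(x)=\min_v\Big\{\|v-p\|+\frac{|x-v|^2}{2\delta}\Big\}.$$
The function $V_z$ is convex and continuously differentiable, and $\|x-p\|-\delta/2\le V_z(x)\le\|x-p\|$. Hence
$$\langle\phi_z(x),x-y\rangle\ge\|x-p\|-\|y-p\|-\delta\qquad\text{for all }x,y.\tag{1}$$

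**Lemma 2.3 (balanced query).** For every distribution $\pi$ on $Z$ there are a point $x$ with $|x|\le3D$, a symmetric matrix $\Sigma$ with $\sigma^2I\preceq\Sigma\preceq2I$, and numbers $a_z>0$ with the following property.

Draw $z\sim\pi$. Independently, draw a vector $\xi$ whose coordinates in an orthonormal eigenbasis of $\Sigma$ are independent uniform signs. Then
$$\psi=a_z\Sigma^{-1/2}\big(\phi_z(x)+\sigma\xi\big)$$
satisfies
$$\mathsf E\psi=0,\qquad \mathsf E\psi\psi^\top=I/d,\qquad|\psi|\le\sqrt2 .$$

The symbols $\mathsf P$ and $\mathsf E$ always refer to the pair $(z,\xi)$. Its distribution is finite and known to every node.

**Theorem 2.4.** Suppose Assumption 2.1 holds, and let $\beta\in(0,1/2)$. Algorithm 1 runs for $O(dH)$ iterations and uses
$$O\!\left(dH\,\log^3\frac{NdH\log(4DK/\epsilon)}{\beta}\right)$$
bits per link. With probability at least $1-\beta$, it outputs $x$ with $|x-w^*|\le\epsilon$.

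**Remark.** The theorem bounds communication only. Algorithm 1 stores a weight for every candidate, so its local computation is at least exponential in $H$.

## 3 Application of BARC in Three Settings

Let $C$ be a sufficiently large absolute integer. The scheme uses the parameters
$$\rho=\frac{\epsilon\sigma}{2DKd},\qquad b=\Big\lceil\log_2\frac{12D^2}{\rho}\Big\rceil,\qquad\Lambda=\Big\lceil\log\frac{2NdHb}{\beta}\Big\rceil,$$
$$J=\lceil\log_2(128d)\rceil,\qquad\gamma=\frac1{512d},\qquad\tau_j=\frac{2d}{2^j},\qquad q_j=3\gamma+\frac1{64J\tau_j}.$$
Whenever several choices are possible, all nodes apply the same fixed rule.

**Algorithm 1: Balance, Refine and Cut.** Start with $\pi$ uniform on $Z$, and repeat the following steps.

1. **Balance.** Take $x,\Sigma,\psi$ from Lemma 2.3. Node $i$ computes $h^i=\Sigma^{1/2}(x-F_t^i(x))$. Let $h$ be the average of the $h^i$, and define $\nu(v)=\mathsf E|\langle\psi,v\rangle|$.

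2. **Find the scale.** A number $S$ is tested as follows. Draw $C\Lambda$ independent vectors $\zeta=\mathsf E[c_{z,\xi}\psi]$, where the $c_{z,\xi}$ are independent standard Cauchy variables. For each, learn $\langle\zeta,h\rangle/S$ modulo $2\pi$ with error $0.01$. Accept $S$ if the average of the cosines is at least $1/2$.
   - If $\rho$ is accepted, output $x$ and stop.
   - Otherwise regard $2^b\rho$ as accepted. By binary search over $\rho,2\rho,\dots,2^b\rho$, find an accepted $S$ such that $S/2$ is rejected. Divide every $h^i$, and hence $h$, by $S$.

3. **Refine.** Set $v_0=0$. For $j=1,\dots,J$:
   - Draw $n_j=C2^j\Lambda$ independent uniform sign vectors $s_k$. Learn a number $\hat h_k$ within $1/(400\sqrt d)$ of each $\langle s_k,h\rangle$, using modulus $8d^2$.
   - Set $y_j=v_{j-1}+\frac1{n_j}\sum_k(\hat h_k-\langle s_k,v_{j-1}\rangle)s_k$ and $E_j=\{\langle\psi,y_j\rangle<-\tau_j\}$.
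   - If $\mathsf P(E_j)\ge q_j$, go to Step 4.
   - Otherwise choose $v_j$ with $\nu(v_j)\le1$ and $\mathsf P(|\langle\psi,v_j-y_j\rangle|>\tau_j)\le\gamma$.

4. **Cut.** Replace $\pi$ by the distribution of $z$ conditioned on the complement of $E_j$. Record the charge $q_j$.

The algorithm aborts if a step cannot be carried out, if Step 3 ends without a cut, or if the total charge exceeds $3H$.

### 3.1 Arbitrary norm

Here the contraction norm is known but unrestricted, and $\|w^*\|\le1$. Examples are $\ell_\infty$ for discounted dynamic programming, $\ell_1$ for iterations on probability vectors, and the trace norm for iterations on density matrices.

### 3.2 Structured solution

Let $f=\frac1N\sum_if_i$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Node $i$ can evaluate $\nabla f_i$. The minimizer $w^*$ lies in the Euclidean unit ball and is known to be sparse or of low rank. Its support or row space is unknown.

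### 3.3 Unknown norm

Let the contraction norm be $\|\mathrm{diag}(\lambda)x\|_p$, where $p\in[1,\infty]$ is known and $\lambda\in[1/\Gamma,1]^d$ is unknown. Let $|w^*|\le1$. Such norms arise in stochastic shortest path problems [6], where the weights depend on the data.

### 3.4 Theoretical Analysis

**Theorem 3.1.** With probability at least $0.9$, BARC finds a point within $\epsilon$ of $w^*$ at the following cost per link.

- **Arbitrary norm:** $\tilde O(d^2\log(K/\epsilon))$ bits, in $O(d^2\log(Kd/\epsilon))$ iterations.
- **Structured solution:** $\tilde O(ds\log(\kappa/\epsilon))$ bits if $w^*$ has at most $s$ nonzero entries. The cost is $\tilde O(rd^{3/2}\log(\kappa/\epsilon))$ bits if $w^*$ is a $\sqrt d\times\sqrt d$ matrix of rank at most $r$.
- **Unknown norm:** $\tilde O(d^2\log(K\Gamma/\epsilon))$ bits, where $\tilde O$ also hides powers of $\log\log\Gamma$.

Accuracy is measured in the contraction norm in the first case, and in the Euclidean norm in the other two.

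**Remark.** The accelerated version of DEED uses about $d\sqrt\kappa\log(1/\epsilon)$ bits per link [1]. The sparse bound replaces $\sqrt\kappa$ by $s$.

## 4 Lower Bound with Infinite Bandwidth

Now suppose that each iteration reveals $F_t(x_t)$ exactly. In $\ell_2$ and $\ell_\infty$, about $d\log(K/\epsilon)$ iterations suffice [3, 4]. Under Assumption 2.1, a general norm can be harder by a factor of nearly $d$.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $M=\min\{K,d^2\}\ge1/c$. Then there is a norm on $\mathbb R^d$ such that, for every $0<\epsilon\le1/M$:

1. Suppose a randomized algorithm finds $x$ with $\|x-w^*\|\le\epsilon$ with probability at least $1/2$, for every fixed map $F_t\equiv F$ that satisfies Assumption 2.1 with $\|w^*\|\le1$. Then its worst-case number of iterations is at least
$$c\,\frac{M}{\log M}\,\log\frac1\epsilon .$$
2. For deterministic algorithms, the same bound holds over sequences of affine $(1-1/K)$-Lipschitz maps $F_t$ with a common fixed point in the unit ball.

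**Remark 1.** Let $\epsilon\le1/K$. Plain iteration takes $O(K\log(1/\epsilon))$ steps. If $K\ge d^2$, BARC takes $O(d^2\log(1/\epsilon))$ steps. So Theorem 4.1 is tight up to the factor $\log M$.

**Remark 2.** An iteration sends at least one bit on each link. For $K\ge d^2$ and $\epsilon\le1/K$, the first bound of Theorem 3.1 is therefore optimal in this model, up to the factors hidden in $\tilde O$.

## 5 Conclusion

A distributed contraction in any norm can be solved with about $d$ bits per link for each bit of the answer. For ill-conditioned problems in the worst norm, a method with infinite bandwidth needs about that many iterations.

Three questions are not settled here.

- The lower bound covers time-varying contractions, and fixed maps that contract toward $w^*$. It does not cover a single map that contracts every pair of points.
- The lower bound counts evaluations of the average map. It does not apply to protocols that exploit complete knowledge of the local maps.
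- We do not know for which norms the bit bound can be reached with polynomial local computation.

## Appendix A. Outline, Definitions and Related Work

Appendix B proves the results of Section 2. Appendices C and D prove Theorems 3.1 and 4.1. Logarithms are natural unless a base is shown, and $|u|_1$ and $|u|_\infty$ are the $\ell_1$ and $\ell_\infty$ norms.

We use Brouwer's theorem, John's theorem and Hoeffding's inequality. We also use Bernstein's inequality for products of subgaussian variables [7, Lemma 2.7.7 and Corollary 2.8.3], in the following form. There is an absolute $c_0>0$ such that, if $s_1,\dots,s_n$ are independent uniform sign vectors, $|u||v|\le B$ and $0<t\le B$, then
$$\Pr\Big(\Big|\frac1n\sum_k\langle s_k,u\rangle\langle s_k,v\rangle-\langle u,v\rangle\Big|>t\Big)\le2e^{-c_0nt^2/B^2}.\tag{2}$$

**Related work.** Tsitsiklis and Luo [8] began the study of bit complexity in convex optimization and used quantized cutting planes. Later bounds include [9, 10]. Compressed fixed-point iterations are studied in [1, 2, 11]. For general Lipschitz maps, finding a fixed point can require exponential communication [12].

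The closest work is on the query complexity of contractions [3, 4, 5]. The idea of eliminating candidates at a centerpoint found by a fixed-point theorem comes from [4, 5]. Diakonikolas, Guzmán and Martínez-Rubio [13] prove an $\Omega(d\log(1/\epsilon)/\log d)$ query bound for nonexpansive maps in $\ell_p$ at high accuracy. Short descriptions of approximate halfspaces were used for distributed learning in [14].

Several tools in BARC have known origins:

- Simultaneous centering and radial isotropy defines the Hettmansperger–Randles median [15]. See also Forster [16].
- The refinement step is an interactive version of entropy estimates for subspaces of $L_1$ [17]. It encodes differences with diminishing error, as in [1].
- The scale test uses Indyk's Cauchy sketch [18] with the cosine estimator of [19].
- Quantization by modular arithmetic appears in [20].

## Appendix B. Proof of Theorems for the General Framework

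### B.1 Proof of Lemma 2.2

Let $n=\lceil NQ/\alpha\rceil$. A node holding $y_i$ rounds $ny_i/(NQ)$ to an integer and sends it modulo $n$. The center broadcasts the sum modulo $n$.

After multiplication by $Q/n$, this sum is congruent modulo $Q$ to a number within $NQ/(2n)\le\alpha$ of $y$. If $|y|\le Q/4$, that number is the representative in $[-Q/2,Q/2)$. ∎

### B.2 Proof of Lemma 2.3

Consider the compact convex set of pairs $(x,\Sigma)$ with $|x|\le3D$ and $\sigma^2I\preceq\Sigma\preceq2I$. Define
$$C_z=\phi_z(x)\phi_z(x)^\top+\sigma^2I,\qquad a_z=(\operatorname{tr}\Sigma^{-1}C_z)^{-1/2},\qquad v=\sum_z\pi_za_z\phi_z(x).$$
Each $V_z$ is $1$-Lipschitz, so $|\phi_z|\le1$ and $\sigma^2I\preceq C_z\preceq2I$. Let $\Pi$ be the Euclidean projection onto the ball of radius $3D$. Then
$$(x,\Sigma)\mapsto\left(\Pi(x-v),\ \frac{\sum_z\pi_za_z^2C_z}{\sum_z\pi_za_z^2}\right)$$
is a continuous map of the set into itself. Take a fixed point.

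If $v\ne0$, then $|x|=3D$ and $v$ is a negative multiple of $x$. But (1) with $y=0$ then gives $\langle\phi_z(x),x\rangle\ge2-1-\delta>0$ for every $z$, a contradiction. Hence $\mathsf E\psi=\Sigma^{-1/2}v=0$.

The fixed-point equation for $\Sigma$ shows that
$$\mathsf E\psi\psi^\top=\sum_z\pi_za_z^2\,\Sigma^{-1/2}C_z\Sigma^{-1/2}$$
is a multiple of $I$. Its trace is $1$, so it equals $I/d$.

Finally, $|\Sigma^{-1/2}\xi|^2=\operatorname{tr}\Sigma^{-1}$. Therefore $|\psi|^2\le2a_z^2\operatorname{tr}\Sigma^{-1}C_z=2$. ∎

### B.3 Proof of Theorem 2.4

**Proof sketch.** The true candidate satisfies $\langle\psi,h\rangle\ge0$. Stage $j$ estimates nearly all of these inner products within $\tau_j$, using about $d/\tau_j$ numbers. Because their mean is zero, some stage refutes a mass of about $1/\tau_j$. The weight of the true candidate grows accordingly, which bounds the total cost.

**Proof.** For every $v$ we have $|v|^2/d=\mathsf E\langle\psi,v\rangle^2\le\sqrt2\,|v|\,\nu(v)$. Together with Cauchy–Schwarz, this gives
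$$\nu(v)\le|v|\le\sqrt2\,d\,\nu(v).\tag{3}$$

Let $g=x-F_t(x)$. Assumption 2.1 gives $\|x-w^*\|/K\le\|g\|\le2\|x-w^*\|$. Hence
$$|x-w^*|\le DK|g|,\qquad|g|\le2D\|x-w^*\|\le8D^2.\tag{4}$$
Before rescaling, $h=\Sigma^{1/2}g$, so $\sigma|g|\le|h|\le\sqrt2|g|$.

*Step 1: the scale.* The variable $\langle\zeta,h\rangle$ is Cauchy with scale $\nu(h)$. Thus $\cos(\langle\zeta,h\rangle/S)$ has mean $e^{-\nu(h)/S}$.

Call a test *good* if its computed average is within $0.05$ of this mean. By Hoeffding's inequality, this fails with probability $e^{-\Omega(C\Lambda)}$. A good test accepts only if $\nu(h)\le S$, and rejects only if $\nu(h)\ge S/2$. Also $\nu(h)\le12D^2\le2^b\rho$ by (3) and (4).

Suppose all tests are good. If $\rho$ is accepted, then
$$|x-w^*|\le DK\cdot\sqrt2\,d\rho/\sigma\le\epsilon,$$
and the output is correct. Otherwise $\nu(h)\ge\rho/2$, so $|g|\ge\rho/3$. After rescaling,
$$1/4\le\nu(h)\le1.\tag{5}$$
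In particular $|\langle s_k,h\rangle|\le2d^2$, so the modulus in Step 3 of the algorithm is large enough.

*Step 2: the true candidate.* Let $z^*$ consist of the contraction norm and a net point within $\delta$ of $w^*$. By (1), Assumption 2.1 and (4),
$$\langle\phi_{z^*}(x),g\rangle\ge\frac{\|x-w^*\|}K-3\delta\ge\frac{|g|}{2DK}-3\delta.$$
Moreover $\sigma|\langle\xi,g\rangle|\le|g|/(4DK)$, and $|g|/(4DK)\ge\rho/(12DK)\ge3\delta$. Therefore
$$\langle\psi,h\rangle\ge0\qquad\text{whenever }z=z^*.\tag{6}$$

*Step 3: refinement.* Let $B_j=\{|\langle\psi,y_j-h\rangle|>\tau_j\}$. Call stage $j$ *good* if
$$\mathsf P(B_j)\le\gamma\qquad\text{and}\qquad\mathsf P(B_j\mid z=z^*)\le\gamma.$$
We show by induction that, if all earlier stages are good, then
$$|h-v_{j-1}|^2\le16d\tau_j.\tag{7}$$
For $j=1$ this follows from (3) and (5).

Assume (7), and fix one value of $\psi$. Rounding changes $\langle\psi,y_j\rangle$ by at most $\sqrt2/400$. This is below $\tau_j/2$, because $\tau_J>1/128$.

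Apply (2) to $\psi$ and $h-v_{j-1}$, with $B^2=32d\tau_j$ and $t=\tau_j/2$. The chosen value of $\psi$ falls in $B_j$ with probability at most
$$2\exp\Big(-\frac{c_0n_j\tau_j}{128d}\Big)=2e^{-c_0C\Lambda/64}.$$
By Markov's inequality, stage $j$ is good except with probability $4\gamma^{-1}e^{-c_0C\Lambda/64}$.

If the stage is good, then $h$ itself satisfies the two conditions on $v_j$, so $v_j$ exists. Put $r=h-v_j$. Then $\nu(r)\le2$, and $|\langle\psi,r\rangle|\le2\tau_j$ outside an event of mass at most $2\gamma$. Consequently
$$\frac{|r|^2}d=\mathsf E\langle\psi,r\rangle^2\le2\tau_j\nu(r)+4\gamma|r|^2\le4\tau_j+\frac{|r|^2}{2d}.$$
Thus $|r|^2\le8d\tau_j=16d\tau_{j+1}$, which completes the induction.

*Step 4: some stage cuts.* Let $X=\max\{0,-\langle\psi,h\rangle\}$. Since $\mathsf E\psi=0$, we have $\mathsf EX=\nu(h)/2\ge1/8$. By (3) and (5), $X\le2d=2\tau_1$.

Suppose all $J$ stages are good and none cuts. Since $\{X>2\tau_j\}\subseteq E_j\cup B_j$, we have $\mathsf P(X>2\tau_j)\le q_j+\gamma$. Integrating the tail and using $\sum_j\tau_j\le2d$ gives
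$$\mathsf EX\le2\tau_J+\sum_{j=1}^J2\tau_j(q_j+\gamma)\le\frac1{32}+\frac1{32}+16d\gamma=\frac3{32}.$$
This contradicts $\mathsf EX\ge1/8$.

*Step 5: progress.* By (6), a cut at a good stage has $\mathsf P(E_j\mid z=z^*)\le\gamma$. It therefore multiplies $\pi_{z^*}$ by at least
$$\frac{1-\gamma}{1-q_j}\ge e^{q_j-2\gamma}\ge e^{q_j/3}.$$
Initially $\pi_{z^*}\ge e^{-H}$. As long as all tests and stages are good, the total charge is at most $3H$, and the algorithm does not abort.

*Step 6: probability and cost.* Every charge is at least $3\gamma$, so there are at most $512dH+1$ iterations. Each has at most $J$ stages and $O(\log(2b))$ tests. For large $C$, a union bound over the first test or stage that is not good gives failure probability at most $\beta$.

The tests in one iteration cost $O(\Lambda\log(2b)\log(2N))=O(\Lambda^3)$ bits. An iteration that cuts at stage $j$ learns at most $2n_j=O(dJ\Lambda q_j)$ further averages, each costing $O(\Lambda)$ bits. An aborted final iteration learns $O(d\Lambda)$ of them.

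Summing the charges and using $J=O(\Lambda)$, the total is $O(dH\Lambda^3)$ bits per link. ∎

## Appendix C. Theorems for BARC in Three Settings

We apply Theorem 2.4 with $\beta=0.1$.

**Arbitrary norm.** By John's theorem, a linear change of coordinates gives $|x|/\sqrt d\le\|x\|\le|x|$. Then $|w^*|\le\sqrt d$. Divide all points and $\epsilon$ by $\sqrt d$, and let $W$ be the Euclidean unit ball. It has a $\delta$-net of size at most $(3/\delta)^d$, so $H=O(d\log(Kd/\epsilon))$.

**Structured solution.** Let $F^i_t(x)=x-\nabla f_i(x)/L$. The average is a Euclidean contraction with $K=\kappa$.

A sparse vector is described by its support and $s$ rounded entries, so $H=O(s\log(\kappa d/\epsilon))$.

A matrix of rank at most $r$ and Frobenius norm at most $1$ can be written as $UV^\top$, where the $2r\sqrt d$ entries of $U$ and $V$ lie in $[-1,1]$. Rounding them to precision $\delta/\mathrm{poly}(d)$ gives $H=O(r\sqrt d\log(\kappa d/\epsilon))$.

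**Unknown norm.** Round each weight up to an integer power of $1+1/(2K)$. In the rounded norm, the contraction factor is at most
$$(1-1/K)\big(1+1/(2K)\big)\le1-1/(2K).$$
There are $(1+O(K\log\Gamma))^d$ rounded norms. After division by $\sqrt d$, they satisfy the required bounds with $D=\Gamma d$. Hence $H=O(d\log(K\Gamma d/\epsilon))$. ∎

## Appendix D. Construction and Analysis of the Lower Bound

**Proof sketch.** At each scale, the fixed point encodes $k$ symbols from an alphabet of size $m$. Each symbol occupies $O(\log m)$ coordinates.

A further $m$ coordinates hold bets on the first unknown symbol, and the norm rewards a correct bet. The map reduces the distance by moving mass from one wrong bet to all the others, which excludes only one value of the symbol.

The same betting coordinates serve every symbol. Dimension $O(m)$ therefore forces $\Omega(km)$ queries per scale, with $k\approx m/\log m$.

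Let $m$ be a large integer. Set
$$k=\Big\lfloor\frac m{\log m}\Big\rfloor,\quad\alpha=\frac1{200},\quad\theta=\frac{\alpha^2}{256},\quad\eta_0=\frac{\alpha^2}{4000},\quad\eta=\frac{\eta_0}m,\quad G=\log(1+4m).$$
For large $m$,
$$\eta(G+4)\le2\eta_0/k.\tag{8}$$

Choose unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^r$, with $r=O(\log m)$, whose pairwise inner products have absolute value at most $\alpha^2/32$. Normalized random sign vectors have this property with positive probability. For every unit vector $e$,
$$\#\{i:\langle\omega_i,e\rangle>\alpha/4\}\le C_0:=32/\alpha^2.\tag{9}$$
Indeed, the squared length of a sum of $n$ such vectors is at least $n^2\alpha^2/16$ and at most $n+n^2\alpha^2/32$.

Our space is $\mathbb R^m\times(\mathbb R^r)^k$, which has dimension $O(m)$.

### D.1 The bets

For $i\in[m]$ and $u\in\mathbb R^m$, define
$$\varphi_i(u)=\max\{1,|u|_1\}+G+\chi(u_i),\qquad
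\chi(t)=\begin{cases}-mt,&t\le0,\\-\log(1+m\min\{t,4\}),&t\ge0.\end{cases}$$
Each $\varphi_i$ is convex and at least $1$.

Every supporting affine function $a+\langle p,u\rangle$ of $\varphi_i$ satisfies $0\le a\le G+1$ and $|p|_\infty\le m+1$. For the bound on $a$, note that the first term contributes an intercept in $[0,1]$, and $G+\chi$ contributes an intercept in $[0,G]$.

**Lemma D.1.** For every $u\in\mathbb R^m$ there are $i_0\in[m]$ and $u'\ge0$ with $|u'|_1\le2$ such that
$$\varphi_i(u'/s)\le\varphi_i(u/s)-\frac1{17m}\qquad\text{for all }i\ne i_0\text{ and }s\in[1/2,2].$$

*Proof.* Replacing $u$ by its positive part increases no $\varphi_i(u/s)$. If now $|u|_1>2$, scale $u$ down to $|u|_1=2$. This also increases no $\varphi_i(u/s)$. Indeed, with respect to the logarithm of the scaling factor, the first term has derivative at least $1$ and the last has derivative at least $-1$.

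So assume $u\ge0$ and $|u|_1\le2$. Let $i_0$ index a largest coordinate. Add the vector $\frac1{2m}\big(u+\frac1{4m}\mathbf 1\big)$, whose mass is $\Delta=(|u|_1+1/4)/(2m)$.

- If $|u|_1\le1/4$, call the result $u'$. Its mass is at most $1/2\le s$.
- Otherwise $\Delta\le|u|_1/m\le u_{i_0}$. Subtract $\Delta$ from coordinate $i_0$ to obtain $u'$.

In both cases the first term of $\varphi_i$ is unchanged. For $i\ne i_0$ we have $u_i'/s\le4$, and the last term decreases by
$$\log\Big(1+\frac{mu_i+1/4}{2m(mu_i+s)}\Big)\ge\log\Big(1+\frac1{16m}\Big)\ge\frac1{17m}.\qquad∎$$

### D.2 The norm

Say that $y=(y_1,\dots,y_k)\in(\mathbb R^r)^k$ has *type $i$* if there are a set $I\subseteq[k]$ with $|I|\ge k/2$ and indices $(i_j)_{j\in I}$ with $i_{\min I}=i$, such that
$$|y_j+\omega_{i_j}|\le0.01\quad(j\in I),\qquad|y_j|\le0.01\quad(j\notin I).$$
Then $0.7\sqrt k\le|y|\le1.01\sqrt k$. Write $\hat y=y/|y|$.

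If $y$ and $y'$ have types $i$ and $i'$, then
$$\langle\hat y,\hat y'\rangle\ge-\frac12,\qquad\text{and}\qquad\langle\hat y,\hat y'\rangle\le1-\frac{0.4}k\quad\text{if }i\ne i'.\tag{10}$$
The first inequality holds because $\langle y_j,y_j'\rangle\ge-0.03$ in every block.

For the second, let $j=\min(I\cup I')$, and assume by symmetry that $j\in I$. Then $|y_j|\ge0.99$. Also $|\langle y_j,y'_j\rangle|\le0.03$, whether or not $j\in I'$. This block alone gives $|\hat y-\hat y'|^2\ge(0.96-0.13)/k\ge0.8/k$.

Define
$$\|(u,y)\|=\max\Big\{|y|,\ \eta|u|_1,\ \sup\big|(1+\eta a)\langle e,y\rangle+\eta\langle p,u\rangle\big|\Big\}.$$
The supremum runs over all $i\in[m]$, all normalizations $e$ of vectors of type $i$, and all supporting affine functions $a+\langle p,\cdot\rangle$ of $\varphi_i$.

This is a norm. By (8), it satisfies
$$|y|\le\|(u,y)\|,\qquad\|(0,y)\|\le(1+2\eta_0/k)|y|.\tag{11}$$

**Lemma D.2.** If $y$ has type $i$, then
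$$\|(u,y)\|\ge|y|\big(1+\eta\varphi_i(u/|y|)\big).$$
Equality holds if $u\ge0$ and $|u|_1\le4|y|$.

*Proof.* Divide $(u,y)$ by $|y|$. The inequality follows by taking $e=y$ and a function that supports $\varphi_i$ at $u$.

Now let $u\ge0$ and $|u|_1\le4$. The first two terms in the norm are at most $1$. Consider a linear form in the supremum that belongs to type $i'$. Since $a\ge0$, its value is at most $\langle e,y\rangle+\eta\varphi_{i'}(u)$.

- If $i'=i$, this is at most $1+\eta\varphi_i(u)$.
- If $i'\ne i$, it is at most $1-0.4/k+\eta(G+4)\le1$, by (10) and (8).

By (10), the negative of the form is at most $\frac12(1+\eta(G+1))+4\eta(m+1)\le1$. ∎

### D.3 The hard maps

Let $z=(z_{n,j})_{n\ge0,\,j\in[k]}$ be an array of symbols in $[m]$. Its fixed point is $w_z^*=(0,v^*)$, where
$$v_j^*=\sum_{n\ge0}\theta^n\omega_{z_{n,j}}.$$
Write $\omega^j=\omega_{z_{0,j}}$, so that $|v_j^*-\omega^j|\le2\theta$.

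Given $x=(u,v)$, a *block move* returns $(0,v')$, where $v'$ is $v$ with one block replaced. Let $I=\{j:|v_j|\le\alpha\}$. The following procedure defines $F_z(x)$. It stops at the first value returned.

1. Examine the blocks $j\notin I$ in order of decreasing $|v_j|$, breaking ties by index.
   - If $\langle v_j,\omega^j\rangle\le|v_j|^2/4$, make the block move $v_j'=0$.
   - Otherwise, if $|v_j-\omega^j|>\alpha$, make the block move $v_j'=\omega^j$.
   - Otherwise continue to the next block.
2. If $I\ne\emptyset$, let $j=\min I$. Obtain $(i_0,u')$ by applying Lemma D.1 to $u/\sqrt k$.
   - If $|I|\ge k/2$ and $z_{0,j}\ne i_0$, return $(\sqrt k\,u',v)$.
   - Otherwise make the block move $v_j'=\omega^j$.
3. If $I=\emptyset$, put $o=(0,\omega^1,\dots,\omega^k)$ and return $o+\theta F_{z'}((x-o)/\theta)$. Here $z'$ is $z$ without its first row.

If the recursion never ends, set $F_z(x)=w_z^*$.

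**Lemma D.3.** The map $F_z$ satisfies Assumption 2.1 with $K=35m^2/\eta_0$.

*Proof.* Since $w_z^*=o+\theta w^*_{z'}$, Step 3 preserves the ratio of distances to the fixed point. It remains to check the moves in Steps 1 and 2. Put $y=v-v^*$.

*Block moves.* Let $y'=v'-v^*$ and $R=\max\{1,|v_j|\}$. By the order of examination, every block of $v$ has length at most $R+\alpha$. Hence $|y|^2\le9kR^2$.

The quantity $|v_j-\omega^j|^2-|v'_j-\omega^j|^2$ is at least $\alpha^2R^2/16$:

- If $v'_j=0$, it is at least $|v_j|^2/2$, and $|v_j|>\alpha$.
- If $v_j'=\omega^j$, it is at least $\alpha^2$, and $|v_j|<4$.

Replacing $\omega^j$ by $v_j^*$ as the reference point changes this quantity by at most $2|v_j-v'_j|\cdot2\theta\le8\theta R\le\alpha^2R^2/32$. Therefore
$$|y'|^2\le\Big(1-\frac{\alpha^2}{288k}\Big)|y|^2.$$
By (11), the ratio of the new distance to the old distance is at most
$$\Big(1+\frac{2\eta_0}k\Big)\Big(1-\frac{\alpha^2}{576k}\Big)\le1-\frac{\eta_0}k.$$

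*The remaining move.* Here $y$ has type $i=z_{0,j}\ne i_0$, because $\alpha+2\theta\le0.01$. Apply Lemma D.1 with $s=|y|/\sqrt k\in[1/2,2]$. Together with Lemma D.2, it gives
$$\|(\sqrt k\,u',y)\|\le\|(u,y)\|-\frac{\eta|y|}{17m},\qquad\|(\sqrt k\,u',y)\|\le2|y|.$$
So the ratio is at most $(1+\eta/(34m))^{-1}\le1-\eta_0/(35m^2)$. ∎

### D.4 Proof of Theorem 4.1

Take $m=\lfloor c_1\sqrt M\rfloor$, where $c_1$ is small enough that the dimension is at most $d$ and $35m^2/\eta_0\le K$. If extra coordinates are needed, take the maximum of our norm and the Euclidean norm on them, and let $F_z$ send them to zero.

By (11), $\|w_z^*\|\le2\sqrt k$. Divide the norm by $2\sqrt k$, so that $\|w_z^*\|\le1$. An $\epsilon$-accurate output $(u,v)$ then satisfies $|v-v^*|\le2\sqrt k\,\epsilon$.

Let $A$ be the largest integer with $2\sqrt k\,\epsilon\le\theta^A$. Since $\epsilon\le1/M$, $k\le\sqrt M$ and $M$ is large, we have $A=\Omega(\log(1/\epsilon))$.

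Run the procedure on an accurate output. In each of the first $A$ rows, every rescaled block is within $3\theta\le\alpha$ of its $\omega^j$. So the procedure passes through all of these rows.

*Tests.* Draw the symbols independently and uniformly. Consider an algorithm with $T$ queries, and count its output as one more query.

Each inner-product comparison in Step 1 tests whether a symbol lies in a set of size at most $C_0$, by (9). When $|I|\ge k/2$, Step 2 tests whether a symbol lies in $\{i_0\}$.

Reveal a symbol to the algorithm when such a test is positive. Also reveal it when Step 2 uses it with $|I|<k/2$. From now on, count only tests of symbols not yet revealed.

The tested sets and the returned values are determined by the queries, the earlier outcomes and the revealed symbols. A negative test ends an evaluation, so there are at most $T+1$ negative tests.

To pass a row, the procedure must reveal all of its symbols. A symbol can be revealed without a test only after more than $k/2$ symbols of its row have been revealed. Hence success requires at least $Ak/2$ positive tests in the first $A$ rows.

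*Counting.* Let $n_0=\lfloor m/(8C_0)\rfloor$. Call a symbol *lucky* if one of its first $n_0$ tests is positive.

Fix the algorithm's random bits and all the other symbols. Until this symbol is revealed, the run does not depend on its value. Its first $n_0$ tests therefore cover a fixed set of at most $m/8$ values. So it is lucky with probability at most $1/8$.

By Markov's inequality, with probability at least $2/3$ at most $3Ak/8$ symbols in the first $A$ rows are lucky. In that case, success requires at least $Ak/8$ symbols with at least $n_0$ negative tests each. Success probability at least $1/2$ thus forces
$$T+1\ge\frac{Akn_0}8=\Omega\Big(\frac{M}{\log M}\log\frac1\epsilon\Big).$$
This proves part 1.

For part 2, fix an array $z$ on which a given deterministic algorithm with fewer queries fails. Let $x_t$ be its queries, and write $w^*=w_z^*$. If $x_t=w^*$, let $F_t$ be the constant map $w^*$. Otherwise choose a linear functional $\lambda_t$ of dual norm $1$ with $\lambda_t(x_t-w^*)=\|x_t-w^*\|$, and put
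$$F_t(x)=w^*+\frac{\lambda_t(x-w^*)}{\|x_t-w^*\|}\big(F_z(x_t)-w^*\big).$$
Each $F_t$ is affine and $(1-1/K)$-Lipschitz, fixes $w^*$, and agrees with $F_z$ at $x_t$. The algorithm has the same run on this sequence, so it fails. ∎
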